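# A Short Derivation of the Probably Approximately Correct Bounds for Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bounds of Bharadwaja and Murthy on the number of random group tests that suffice for approximate recovery by column matching (CoMa), combinatorial basis pursuit (CBP) and definite defectives (DD). We obtain the CoMa and CBP bounds from one inequality, a union bound raised to a fractional power. The proof needs no coupon collector analysis, no separate concentration event and no splitting of the failure probability. The DD bound follows by conditioning on the minimum of independent uniform variables, which also specifies a parameter that the original statement leaves open. We further show that the CBP bound as printed is false for some parameters. We prove it as printed in an explicit range, and for all parameters after correcting one constant by a factor that cannot be reduced.

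*Index Terms:* Group testing, approximate recovery, PAC analysis, Gallager's bound.

## I. Introduction

A population of $n$ items contains an unknown set $\mathcal K$ of $k$ defectives, where $1\le k<n$. A group test examines a subset of the items, and is positive exactly when the subset meets $\mathcal K$. In non-adaptive random pooling, $m$ subsets are drawn independently from a fixed distribution. A decoder then forms an estimate $\hat{\mathcal K}$ from the outcomes. We consider three decoders.

1. CoMa returns each item all of whose tests are positive.
2. CBP discards the members of the negative tests and returns the rest. Its output equals that of CoMa, but it is studied under a different pooling distribution.
3. DD discards the same items, and returns each item that is then alone in some test.

The first two make only false positive errors, and the third only false negative errors. Bharadwaja and Murthy [1, Theorems 1–3] bound the number of tests each needs for a prescribed accuracy and confidence. Our aim is a simpler route to these results.

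### A. Prior Work

The authors in [2] treat exact recovery. They analyze CoMa by a union bound, and CBP by a coupon collector estimate combined with a Chernoff bound. The authors in [3] introduce DD and compute its exact error probability by conditioning on the numbers of tests of various types. We borrow this conditioning. The authors in [4] compute the falling moments of the number of false positives under Bernoulli pooling.

Our main device, the inequality $\min\{1,y\}\le y^\rho$ applied to a conditional union bound, is due to Gallager [5]. His method is applied to maximum likelihood decoding of group tests in [6]. Our estimate of a Bernoulli moment generating function is the classical one behind the binomial tail bounds of [7], [8].

### B. Approximate Defective Set Identification

Asymptotic limits of approximate recovery are studied in [9] for list decoding and in [10] for one-sided errors. The results of [1] concern finite $n$ and $k$, and we know of no simpler derivation of them.

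The CoMa proof in [1] is a single union bound. The CBP proof first develops the mean and tail of the stopping time of a partial coupon collection, using harmonic numbers. It then adds a Chernoff bound and divides the failure probability between two events. The DD proof uses a multinomial model with $2k+2$ cells, computes a mixture distribution, and truncates it at an unspecified point.

### C. Motivation and Contributions

Most of this machinery can be avoided. Our contributions are as follows.

1. We derive both false positive bounds from Lemma 1. The choice $\rho=1$ is the original CoMa argument, which we do not claim to shorten. The CBP bound takes one Taylor estimate and one choice of $\rho$.
2. We show that [1, Theorem 2] is false in the generality stated, even for exact recovery at the recommended pool size (Proposition 1). With $q$ the probability of a negative test, we prove it unchanged for $q\ge1/2$. For $q<1/2$, we prove it with its constant $C$ multiplied by $2(1-q)$, which is the least factor that works uniformly. We also prove it unchanged under an explicit condition.
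3. We prove the DD bound by one stochastic comparison (Lemma 2), with an explicit rule for its parameter $\tilde g$. The tuning rules proposed in [1] are then valid with one extra test.

The proofs of the three bounds use no outside results. All logarithms are natural.

## II. PAC Learning View of Group Testing

We use the model of [1]. In the design $\mathcal B(p)$, each item joins each test independently with probability $p\in(0,1)$. In the design $\mathcal S(s)$, each test consists of $s$ uniform draws with replacement, where $s$ is a positive integer. Put $w=n-k$. A test is negative with probability

$$q=(1-p)^k \ \text{ under } \mathcal B(p),\qquad q=(w/n)^s \ \text{ under } \mathcal S(s).$$

The number of negative tests is $N\sim\mathrm{Bin}(m,q)$.

Let $\mathrm{err}$ be the probability, given $\hat{\mathcal K}$, that a fresh test from the same design meets exactly one of $\mathcal K$ and $\hat{\mathcal K}$. This is the probability that $\hat{\mathcal K}$ predicts the outcome wrongly. For $\epsilon\ge0$ and $\delta\in(0,1)$, we call a positive integer $m$ *sufficient* if

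$$\mathbb P(\mathrm{err}>\epsilon)\le\delta. \tag{1}$$

We write $\ell=\log(1/\delta)$ throughout. Proofs are collected in Sec. V.

## III. PAC Analysis with False Positive Errors

A non-defective is *hidden* if it lies in no negative test. The false positives of CoMa and CBP are exactly the hidden items, and we denote their number by $G$.

**Lemma 1.** *Let $1\le r\le w$ be an integer. Put $u=(1-p)^r$ under $\mathcal B(p)$ and $u=(1-r/w)^s$ under $\mathcal S(s)$. For every $\rho\in(0,1]$,*

$$\mathbb P(G\ge r)\le\binom wr^{\rho}\,(1-q+qu^{\rho})^m. \tag{2}$$

Only a negative test can be mispredicted by these decoders, so $\mathrm{err}\le q$. In this section we may therefore assume $\epsilon<q$.

### A. Bernoulli Test Design: The CoMa Algorithm

A fresh test is mispredicted when it is negative and contains a hidden item. Hence $\mathrm{err}=q[1-(1-p)^G]$, which exceeds $\epsilon$ exactly when $G$ exceeds

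$$g_\epsilon=\left\lfloor\frac{\log(1-\epsilon/q)}{\log(1-p)}\right\rfloor. \tag{3}$$

Failure is impossible if $g_\epsilon\ge w$, so assume $g_\epsilon<w$.

**Theorem 1** ([1, Theorem 1]). *Under $\mathcal B(p)$, $m$ is sufficient for CoMa if*

$$m\ge\frac{\log\binom{n-k}{g_\epsilon+1}+\log\frac1\delta}{-\log\left(1-(1-p)^k+(1-p)^{g_\epsilon+k+1}\right)}. \tag{4}$$

### B. Near-Constant Row-Weight Design: The CBP Algorithm

Under $\mathcal S(s)$ we have $\mathrm{err}=q[1-(1-G/w)^s]$, which exceeds $\epsilon$ exactly when $G$ exceeds

$$g_\epsilon=\left\lfloor w\left[1-(1-\epsilon/q)^{1/s}\right]\right\rfloor<w. \tag{5}$$

Put $r=g_\epsilon+1$ and $\lambda=sr/w$. For a design parameter $c\in(0,1)$, let $\ell_1=\log\frac1{c\delta}$ and $\ell_2=\log\frac1{(1-c)\delta}$. Both exceed $\ell$. Define

$$N_0=\frac ws\left[\frac{\ell_1}{r}+\frac{r-1}{r}+\log\frac wr\right],\qquad C=\frac{\ell_2}{N_0}, \tag{6}$$

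and, for $\kappa>0$,

$$\eta=\frac{-\kappa C+\sqrt{(\kappa C)^2+4\kappa C}}2\in(0,1),\qquad m_S=\frac{N_0}{(1-\eta)q}. \tag{7}$$

For $\kappa=1$, this is precisely the $m_S$ of [1, Theorem 2]. The harmonic number and Euler's constant appearing there cancel against the denominator of the factor $\chi$.

**Theorem 2.** *Let $\nu=\max\{1,2(1-q)\}$. Under $\mathcal S(s)$, every $m\ge m_S$ is sufficient for CBP when $\kappa=\nu$. More generally, this holds for every $\kappa>0$ such that*

$$\kappa\ell_2+\frac{2\eta}{\lambda}\,\ell_1\ge\nu\ell. \tag{8}$$

#### 1) Validity of the Printed Constant

Condition (8) holds with $\kappa=1$, so the bound holds exactly as printed in [1], in each of the following cases:

- $q\ge1/2$, since then $\nu=1$.
- $1-c\le\delta^{1-2q}$, since then $\ell_2\ge\nu\ell$.
- $(1-2q)\lambda\le2\eta$, since then $1+2\eta/\lambda\ge\nu$.

The second case shows that, for all $n,k,s,\epsilon,\delta$, the printed bound is correct for a suitable choice of $c$. Sec. VI-A checks (8) for $c=1/2$ in the running example of [1].

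#### 2) Necessity of the Correction

The proof in [1] bounds $\mathbb P(N<(1-\eta)mq)$ by $e^{-\eta^2mq}$. The usual Chernoff bound has half this exponent, and the stronger estimate can fail when $q<1/2$. The next result shows that the conclusion can fail too. It is not used in the proofs of the bounds. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Fix $k$, $c$, $\delta$, $\kappa$ and $\sigma>0$, and put $q_0=e^{-k\sigma}$. Take $\epsilon=0$ and $m=\lceil m_S\rceil$. If $n\to\infty$ and $s/n\to\sigma$, then*

$$\liminf\ \mathbb P(\mathrm{err}>0)\ge\Phi\left(-\sqrt{\frac{\kappa\ell_2}{1-q_0}}\right). \tag{9}$$

*If $\kappa<2(1-q_0)$, the right side exceeds $\delta$ for all small enough $\delta$.*

## IV. PAC Analysis with False Negative Errors

### A. Bernoulli Test Design: The DD Algorithm

Suppose DD misses $D$ defectives. A fresh test is mispredicted when it is positive but avoids the $k-D$ identified items. Hence $\mathrm{err}=(1-p)^{k-D}-q$, which exceeds $\epsilon$ exactly when $D$ exceeds

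$$d_\epsilon=\left\lfloor\frac{\log(1+\epsilon/q)}{-\log(1-p)}\right\rfloor. \tag{10}$$

Assume $d_\epsilon<k$, since failure is otherwise impossible. Put

$$\alpha=(d_\epsilon+1)p(1-p)^{k-1},\qquad f_m(g)=\left(1-\alpha(1-p)^g\right)^m.$$

Let $G_j$ be the number of hidden items in an experiment with $j$ tests. It is distributed as $\mathrm{Bin}(w,(1-p)^{J})$ with $J\sim\mathrm{Bin}(j,q)$.

**Lemma 2.** *Under $\mathcal B(p)$ with $m$ tests, DD misses all members of a fixed set of $d_\epsilon+1$ defectives with probability at most $\mathbb E f_m(G_{m-1})$.*

**Theorem 3.** *Let $\bar g=w(1-pq)^m$. There exists $\tilde g\ge0$ with*

$$\mathbb E f_m(G_{m-1})\le f_m(\bar g+\tilde g). \tag{11}$$

*For every such $\tilde g$, $m$ is sufficient for DD under $\mathcal B(p)$ if*

$$\binom{k}{d_\epsilon+1}\left(1-(d_\epsilon+1)p(1-p)^{k-1+\bar g+\tilde g}\right)^m\le\delta. \tag{12}$$

#### 1) Choice of the Tuning Parameter

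Inequality (12) is the bound of [1, Theorem 3], whose statement does not specify $\tilde g$. Condition (11) specifies it through a finite sum. The numerical section of [1] instead tunes $\tilde g$ by

$$\mathbb E f_m(G_m)\le f_m(\bar g+\tilde g), \tag{13}$$

and the proof in [1] imposes a more restrictive condition that implies (13). Since $f_{m+1}\le f_m$, Lemma 2 and a union bound show that $m+1$ tests are sufficient whenever (12) and (13) hold.

Under (13), the extra test cannot be dropped in general (Sec. VI-B). We do not decide whether it can be dropped under the more restrictive condition.

## V. Proofs of Theorems and Lemmas

**Proof of Lemma 1.** Given the outcomes, the negative tests are independent, and each avoids a fixed set of $r$ non-defectives with probability $u$. A union bound over these sets gives

$$\mathbb P(G\ge r\mid N)\le\min\left\{1,\binom wr u^N\right\}\le\binom wr^{\rho}u^{\rho N},$$

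with $0^0=1$. Take expectations, using $\mathbb E z^N=(1-q+qz)^m$. ∎

**Proof of Theorem 1.** For $\rho=1$ and $r=g_\epsilon+1$, inequality (4) says that the right side of (2) is at most $\delta$. ∎

**Proof of Theorem 2.** Since $\kappa=\nu$ satisfies (8), we prove the general claim. Put $\mu=mq$. By (7), $\eta^2=\kappa C(1-\eta)$, so $m\ge m_S$ gives

$$N_0\le(1-\eta)\mu\qquad\text{and}\qquad\eta^2\mu\ge\kappa\ell_2. \tag{14}$$

For $t\ge0$, let $\psi(t)=\log(1-q+qe^{-t})$. Then $\psi(0)=0$, $\psi'(0)=-q$ and $\psi''=v(1-v)$, where $v=qe^{-t}/(1-q+qe^{-t})\in(0,q]$. So $\psi''\le q(1-q)$ if $q\le1/2$, and $\psi''\le1/4\le q/2$ otherwise. In both cases $\psi''\le\nu q/2$, and Taylor's theorem gives

$$m\psi(t)\le-\mu t+\nu\mu t^2/4.$$

Next, $\log r!\ge\int_1^r\log y\,dy=r\log r-r+1$, so $\binom wr\le w^r/r!\le e^{\lambda N_0-\ell_1}$. Also $u\le e^{-\lambda}$. For $0<t\le\lambda$, Lemma 1 with $\rho=t/\lambda$ and (14) now yield

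$$\mathbb P(G\ge r)\le\exp\left(tN_0-\frac{t\ell_1}\lambda+m\psi(t)\right)\le\exp\left(-\frac{t\ell_1}{\lambda}-\mu t\Big(\eta-\frac{\nu t}4\Big)\right).$$

Choose $t=\min\{\lambda,2\eta/\nu\}$. If $t=\lambda$, the exponent is at most $-\ell_1\le-\ell$. If $t=2\eta/\nu$, it equals $-(2\eta\ell_1/\lambda+\eta^2\mu)/\nu$, which is at most $-\ell$ by (14) and (8). ∎

**Proof of Proposition 1.** Here $r=1$, $q\to q_0$ and $N_0=(w/s)(\ell_1+\log w)\sim\sigma^{-1}\log w$. Both relations in (14) are equalities at $\mu=qm_S$, so $qm_S-N_0=\sqrt{\kappa\ell_2\,qm_S}$.

Put $N_1=(w/s)(\log w-\log\log w)$. Then $N_0-N_1=o(\sqrt m)$, and therefore

$$\frac{N_1-mq}{\sqrt{mq(1-q)}}\to-\sqrt{\frac{\kappa\ell_2}{1-q_0}}.$$

By the central limit theorem, $\mathbb P(N\le N_1)$ tends to the right side of (9).

Given $N$, the events that two distinct non-defectives are hidden have nonpositive covariance, because $1-2/w\le(1-1/w)^2$. Hence $\mathrm{Var}(G\mid N)\le\mathbb E[G\mid N]$. When $N\le N_1$,

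$$\mathbb E[G\mid N]\ge w(1-1/w)^{sN_1}\sim\log w.$$

Chebyshev's inequality then gives $\mathbb P(G=0\mid N)\le(1+o(1))/\log w$, uniformly in $N\le N_1$. This proves (9).

Finally, $\log\Phi(-y)\sim-y^2/2$ as $y\to\infty$. So the right side of (9) is $\delta^{\kappa/(2(1-q_0))+o(1)}$ as $\delta\to0$, which proves the last claim. ∎

**Proof of Lemma 2.** Let $S$ be the fixed set. Call a test *solo* if it contains exactly one defective, and that defective is in $S$. This has probability $\alpha$, and $\alpha+q\le1$.

Generate the tests from independent uniform labels $Z_1,\dots,Z_m\in[0,1]$. Test $i$ is solo if $Z_i\le\alpha$, negative if $Z_i>1-q$, and of neither type otherwise. Its members are then drawn from $\mathcal B(p)$ conditioned on its type. Put $Z=\min_iZ_i$.

First condition on the types and on the members of the negative tests. This fixes the $G$ hidden items. All of $S$ is missed exactly when every solo test contains a hidden item. The solo tests do so independently, each with probability $1-(1-p)^G$. Their labels are independent and uniform on $[0,\alpha]$, so each exceeds $\alpha(1-p)^G$ with that same probability. All other labels exceed $\alpha$. Therefore

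$$\mathbb P(\text{all of } S\text{ is missed})=\mathbb P\left(Z>\alpha(1-p)^G\right). \tag{15}$$

Now condition instead on $Z=z$ and on the index attaining the minimum. The other $m-1$ labels are independent and uniform on $[z,1]$, so each gives a negative test with probability $\min\{1,q/(1-z)\}\ge q$. Given all labels, $G\sim\mathrm{Bin}(w,(1-p)^N)$, which decreases stochastically in $N$. So, given $Z=z$, $G$ is stochastically at most $G_{m-1}$.

The event on the right of (15) is increasing in $G$. Taking $G_{m-1}$ independent of $Z$, its probability is thus at most

$$\mathbb P\left(Z>\alpha(1-p)^{G_{m-1}}\right)=\mathbb E f_m(G_{m-1}).\qquad∎$$

**Proof of Theorem 3.** Since $f_m$ is increasing and $G_{m-1}\le w$, the value $\tilde g=w-\bar g$ satisfies (11). For any $\tilde g$ satisfying (11), a union bound, Lemma 2 and (12) give

$$\mathbb P(D>d_\epsilon)\le\binom k{d_\epsilon+1}\mathbb E f_m(G_{m-1})\le\binom k{d_\epsilon+1}f_m(\bar g+\tilde g)\le\delta.\qquad∎$$

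## VI. Numerical Results

### A. The CBP Constant

The pool size recommended in [1] is $s^*=1/\log(n/w)\sim n/k$. Rounding it either way gives $q_0=1/e$ in Proposition 1. For $\kappa=1$, $c=1/2$ and $\delta=10^{-9}$, the right side of (9) is $\Phi(-5.820\ldots)>2.9\times10^{-9}$. So the printed bound fails at this confidence level for every fixed $k$ and all large $n$.

The running example of [1] is unaffected. Take $n=2500$, $k=50$, $c=1/2$, $s\in\{49,50\}$ and $g_\epsilon\le30$. Then $\nu-1=1-2q\le0.272$, $\lambda\le r/49$ and $\ell_1=\ell_2=\ell+\log2$. We check (8) with $\kappa=1$ for every $\delta$.

- If $\ell_2\le3$, then $(\nu-1)\ell<\log2$, so $\ell_2\ge\nu\ell$.
- If $\ell_2>3$, then (6) gives $r^2/C\le50[r+r^2(1+\log(2450/r))/3]$. This bound increases on $1\le r\le31$ and is below $300^2$ at $r=31$. Thus $\eta^2/(1-\eta)>(r/300)^2$, which forces $\eta>r/360$. Hence $2\eta>(1-2q)\lambda$.

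Applying the correction anyway costs little. For $s=50$, $g_\epsilon=0$ and $\delta=0.01$, passing from $\kappa=1$ to $\kappa=\nu$ raises $m_S$ by about $1.2\%$.

### B. The DD Tuning Parameter

Take $n=2$, $k=m=1$, $p=1/2$ and $\epsilon=0$. DD succeeds exactly when the test contains the defective alone, so it fails with probability $3/4$. Lemma 2 holds with equality.

On the other hand, $\mathbb E f_1(G_1)=11/16$, $\bar g=3/4$ and $f_1(\bar g)=0.702\ldots$. So (12) and (13) hold with $\delta=0.71$ and any small enough $\tilde g\ge0$, although one test is not sufficient. The discrepancy arises because conditioning on $G$ changes the law of the tests, which [1, Lemma 4(c)] does not take into account.

## VII. Discussion and Conclusion

We derived the CoMa and CBP bounds from one conditional union bound, and the DD bound from one stochastic comparison. From [1] we retain the union bounds over sets of misclassified items and the estimate of the binomial coefficient. The stopping time, the harmonic numbers, the second failure event, the multinomial model and the truncation step are all removed.

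The shorter argument also shows that the parameter $c$ is unnecessary. With $\kappa=\nu$, the proof of Theorem 2 needs only $\ell_1,\ell_2\ge\ell$. One may therefore set $\ell_1=\ell_2=\log(1/\delta)$ in (6), which lowers $m_S$. A sharp elementary bound on the least $\tilde g$ satisfying (11) is left for future work.
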